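# Exact Convergence and Minimax Rates for Simulation Optimization without Uniform Ergodicity

Claude

*Autonomous unpublished manuscript*

In this article, we consider minimizing the long-run average cost of a Markov process over an $N$-dimensional parameter when no rate of ergodicity holds uniformly in the parameter. We present an algorithm that fits robust local polynomial models to simulated costs. It needs an upper bound on the smoothness constant of the objective, but no information on mixing. Its output converges almost surely to the set of global minimizers. If runs can be restarted, ergodicity at almost every parameter suffices. A single continuing trajectory can be used if each chain is uniformly ergodic, or under a drift condition with ergodicity uniform on its compact set.

For objectives of smoothness $s\ge2$ with a unique, well-conditioned minimizer, we determine the minimax mean squared error for every continuous profile describing how much of the parameter space mixes slowly. For bounded costs and a mixing time with a bounded $a$th moment over the parameter space, it is of order $n^{-2(s-1)/(2s+N/a)}$ after $n$ transitions. Our algorithm attains the minimax rates with $n/\log n$ in place of $n$ without knowing the profile. This logarithm is unavoidable over a range of power-law profiles. We also show that neither the smoothness bound (when $N\ge2$) nor all control over the initial states of runs can be dispensed with.

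**Key Words and Phrases:** Simulation optimization, long-run average cost, nonuniform ergodicity, global convergence, minimax rates

## 1. INTRODUCTION

The average cost $J(\theta)$ of a parameterized Markov process can often be accessed only by simulation. Bhatnagar [2007] developed Newton-based smoothed functional algorithms for minimizing it. His main result (Theorems A.16 and A.19 there) assumes that $J$ is twice continuously differentiable, that each chain is ergodic, and that one Liapunov function serves for all parameters. It states that for every $\eta>0$ and every sufficiently small spread parameter, the iterates converge almost surely to within $\eta$ of a set of stationary points. That set may contain saddle points and spurious boundary points, and no rate is given.

Later work has sharpened such conclusions while keeping stability uniform in the parameter. Andrieu et al. [2005] require drift conditions that are uniform on compact parameter sets. Liu et al. [2024] obtain derivative-free rates under uniform geometric mixing. Kartikey and Bhatnagar [2026] give finite-time bounds for the Newton smoothed functional algorithm on finite chains with uniformly bounded fundamental matrices. Comte et al. [2025] use only local Liapunov stability, but their guarantee is local and relies on a known form of the stationary distribution.

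For independent noise, the optimal mean squared error under smoothness of order $s$ is $n^{-(s-1)/s}$ (see Fabian [1967] and Polyak and Tsybakov [1990], and Loginov et al. [2026] for the dependence on dimension). In multifidelity optimization, Jamieson and Talwalkar [2016] and Fiegel et al. [2020] allow the bias of an evaluation to vanish at an unknown rate, with guarantees expressed through a bias envelope common to all candidates.

Uniformity fails in common models. Queues become slow near saturation and unstable beyond it, and other systems become metastable near critical parameters. A slow chain is also hard to recognize, since a finite run may return a steady but incorrect value.

In this article, we remove the uniformity and strengthen the conclusion. Our results are the following.

1. **Exact global convergence** (Theorem A.5). Suppose $J$ is twice continuously differentiable. For every sufficiently large value of one tuning constant, our algorithm converges almost surely to the set of global minimizers. This holds on one trajectory under the Liapunov condition of Bhatnagar [2007], provided ergodicity is uniform on the compact set in that condition. No Liapunov function is needed if runs are restarted, or if each chain separately is uniformly ergodic. With restarts, a whole unknown region of parameters may have infinite cost (Corollary A.6).

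2. **A rate for each model** (Theorem A.8). If the minimizer is unique and well conditioned, the mean squared error is bounded in terms of the volume of parameters at which runs are still inaccurate. The algorithm does not know this volume.

3. **Optimality** (Theorem A.10 and Corollary A.11). We find the minimax rate, up to constants, for every continuous mixing profile. We also find the exact order of the price of not knowing a power-law profile. Nonuniform mixing brings the dimension into the exponent.

4. **Necessity** (Theorem A.12). For $N\ge2$, no algorithm that observes only costs approaches the stationary points on all smooth ergodic models without a smoothness bound. Ergodicity alone also does not suffice on a single trajectory.

Several ingredients are borrowed. Elimination with local polynomial fits appears in Minsker [2013] and Wang et al. [2019], and amplification by medians in Nemirovski and Yudin [1983]. The form of our exponent resembles that for regression with a degenerate design (Gaïffas [2005]), and logarithmic prices for adaptation go back to Lepski [1990]. Our impossibility proofs are in the spirit of Bakushinskii [1984] and Lattimore and Hutter [2011]. To the best of our knowledge, the four results above are new.

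The remaining sections are arranged as follows. Section 2 gives the model and assumptions, and Section 3 the algorithm. Section 4 compares the rates in several settings, and Section 5 concludes. The theorems and their proofs are in the Appendix.

## 2. FRAMEWORK

Let $\{X_n\}$ be a Markov process on a Borel subset of $\mathcal R^d$, with Borel transition kernel $P_\theta$, $\theta\in\Omega=[0,1]^N$, and a Borel cost $h\ge0$. The feasible set $C\subset\Omega$ is nonempty, compact and convex, and $\Gamma$ is the Euclidean projection onto it. We assume no continuity of $P_\theta$ in $\theta$. For the long-run average cost $J$, we write
$$J^*=\min_C J,\qquad \Theta^*=\arg\min_C J,\qquad R(\theta)=\theta-\Gamma(\theta-\nabla J(\theta)).$$
The stationary points are the zeros of $R$ in $C$, and they include $\Theta^*$. Lebesgue measure is denoted by $|\cdot|$ and the Euclidean norm by $\|\cdot\|$.

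A *run* of length $L\ge2$ holds the parameter at some $\theta$ for $L$ transitions. Its output $Y_L$ is the average of $h$ over the last $\lceil L/2\rceil$ states. Probabilities for a run started at $x$ are written $\mathbb P_{\theta,x}$.

Fix $s\ge2$ and let $\ell=\lceil s\rceil$. Let $T_z$ be the Taylor polynomial of $J$ of degree $\ell-1$ at $z$.

*Assumption (B1).* $J$ is $\ell-1$ times continuously differentiable and, for all $z,\theta\in\Omega$,
$$|J(\theta)-T_z(\theta)|\le\Lambda\|\theta-z\|^s,\qquad \|\nabla J(\theta)-\nabla T_z(\theta)\|\le\Lambda\|\theta-z\|^{s-1}.$$

The algorithm is given $s$ and $\Lambda$. If $J$ is twice continuously differentiable, which is Assumption (A1) of Bhatnagar [2007], then (B1) holds with $s=2$ for all large $\Lambda$.

*Assumption (B2).* One of the following holds.

(a) Every run is restarted from a fixed state $x_0$. For almost every $\theta$, $Y_L\to J(\theta)$ in $\mathbb P_{\theta,x_0}$-probability.

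(b) There are no restarts. For almost every $\theta$ there is an invariant law $\nu_\theta$ with $\nu_\theta(h)=J(\theta)$ and $\sup_x\|P_\theta^t(x,\cdot)-\nu_\theta\|_{TV}\to0$.

(c) There are no restarts. There exist a compact set $K$, a number $\epsilon_0>0$ and a function $V\ge0$ such that $P_\theta V\le V-\epsilon_0$ outside $K$ for all $\theta$, and $\sup_nE[V(X_n)^2]<\infty$ under every nonanticipative parameter sequence. The condition in (b) holds with the supremum taken only over $x\in K$.

In case (a), it is enough that the ordinary time average of $h$ converge to $J(\theta)$. In case (b), the speed of convergence may depend arbitrarily on $\theta$. Case (c) is the Liapunov condition (A2) of Bhatnagar [2007], with the meaning of ergodicity made explicit. For an aperiodic positive Harris chain, uniformity on $K$ is automatic if $K$ is finite. By Dini's theorem, it is also automatic if $x\mapsto P_\theta(x,\cdot)$ is continuous in total variation.

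The next assumption is used only for rates.

*Assumption (B3).* $\Theta^*=\{\theta^*\}$, and there is $\mu>0$ such that $\|\theta-\theta^*\|\le\|R(\theta)\|/\mu$ for all $\theta\in C$ with $J(\theta)-J^*<\mu$.

This holds if $J$ is twice continuously differentiable and has a unique minimizer, interior to $C$, with positive definite Hessian. The algorithm is not given $\mu$.

We now quantify nonuniformity. Let $S_0=\{x_0\}$ if runs are restarted, and let $S_0$ be the whole state space otherwise. For real $L\ge2$, put
$$e_L(\theta)=\sup_{L'\ge L}\sup_{x\in S_0}E_{\theta,x}|Y_{L'}-J(\theta)|,$$
$$\rho(L)=\inf\big\{r\in[1/L,1]:\ |\{\theta\in\Omega:e_L(\theta)>r^s\}|\le r^N\big\}.\tag{1}$$
Set $\rho(L)=1$ for $L<2$. Thus runs of length $L$ have error of order $\rho(L)^s$ outside a set with the volume of a cube of side $\rho(L)$. If $e_L\to0$ almost everywhere, then $\rho(L)\to0$.

For minimax statements we use
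$$\tau(\theta)=\sup_{L\ge2}\sup_{x\in S_0}L\,E_{\theta,x}(Y_L-J(\theta))^2 .$$
A *profile* is a continuous nonincreasing function $\Phi:(0,1]\to[1,\infty)$. Let $\mathcal M(\Phi)$ be the class of models that satisfy (B1), (B3) and
$$|\{\theta\in\Omega:\tau(\theta)>\Phi(v)\}|\le v,\qquad 0<v\le1.\tag{2}$$
For $t\ge\Phi(1)$, let $r_t\in[t^{-1/(2s)},1]$ be the unique solution of
$$t\,r_t^{2s}=\Phi(r_t^N).\tag{3}$$
The suprema over states above are universally measurable, which suffices for their use below.

## 3. THE ALGORITHM

Smoothed functional algorithms recover derivatives by averaging costs at perturbed parameters. Such an average can be ruined by a small set of slow parameters. We therefore interpolate costs at randomly shifted points and take medians of the resulting coefficients.

Let $I=\{i\in\mathbb Z_+^N:i_1+\dots+i_N\le\ell-1\}$, and let $M$ be its cardinality. At level $j$, partition $\Omega$ into dyadic cubes of side $\beta_j=2^{-j}$. A *stencil* in a cube $Q$ with lower corner $z$ consists of the points
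$$z+\beta_j(i+U)/\ell,\qquad i\in I,\tag{4}$$
where $U$ is a fresh uniform random vector in $[0,1]^N$. Values at these points determine a unique polynomial of total degree at most $\ell-1$, by Newton's forward difference formula. For $s=3$, this polynomial supplies a value, a gradient and a Hessian.

Set $\delta_j=c_0\Lambda\beta_j^s$, where $c_0=c_0(N,s)$ is the constant in Lemma A.1. The algorithm works in epochs $k=1,2,\dots$, and epoch $k$ has $2^k$ transitions. We call it RLM, for robust local models.

**The RLM Algorithm (epoch $k$)**

*Step 0 (Initialize).* Set $D_0=C$ and $j=1$. For $1\le i\le k$, let $m_i=\lceil4s\sqrt{k/i}\,\rceil$ and $B_i=2^km_i/(9sk)$.

*Step 1.* Let $A_j$ be the number of cubes of side $\beta_j$ that meet $D_{j-1}$; call these cubes active. Put $L_j=\lfloor B_j/(Mm_jA_j)\rfloor$. If $L_j<2$, go to Step 3. Otherwise, treat $m_j$ stencils in each active cube, one after another. For each stencil, make one run of length $L_j$ at each of its points, and interpolate the outputs by a polynomial in $(\theta-z)/\beta_j$. Define $q_j$ on the cube by taking the median of each coefficient over the $m_j$ stencils.

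*Step 2.* Set
$$D_j=\Big\{\theta\in D_{j-1}:\ q_j(\theta)\le\inf_{D_{j-1}}q_j+2\delta_j,\quad \|\theta-\Gamma(\theta-\nabla q_j(\theta))\|\le\delta_j/\beta_j\Big\}.$$
If $D_j$ is empty or $j=k$, go to Step 3. Otherwise, increase $j$ by one and go to Step 1.

*Step 3 (Termination).* Output a point $\theta(k)$ of the last nonempty set $D_i$, chosen by any measurable rule. Spend the remaining transitions of the epoch at this parameter.

Since $\sum_im_i\le9sk$, the runs fit within the epoch. For $n\ge2$, we write $\hat\theta_n$ for the output of the last epoch completed within $n$ transitions. That epoch satisfies $n/4<2^k\le n$.

The algorithm never tests whether a run is long enough. Its tolerances come from (B1) alone, and the sets $D_j$ are nested. Hence incorrect data at fine levels cannot undo the accuracy gained at coarser levels.

### 3.1 A Variant for a Known Profile

Suppose $\Phi$ and the budget $n$ are known. The *tuned variant* performs a single epoch with levels $j=1,\dots,j^*$, where
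$$j^*=\lfloor\log_2(1/r_n)\rfloor,\qquad m_j=\lceil4s\rceil,\qquad B_j=n\,2^{-(j^*-j)-1}.$$
If $j^*=0$, it outputs any point of $C$. We use this variant to identify the minimax rate.

## 4. PERFORMANCE COMPARISONS

Table I lists consequences of Theorem A.10 and Corollary A.11. All entries assume (B1) and (B3). The lower bounds are for $C=\Omega$, $\Lambda\ge2$ and $\mu\le3/4$. RLM attains all the entries simultaneously with $n/\log n$ in place of $n$.

**Table I. Order of the minimax value of $E\|\hat\theta_n-\theta^*\|^2$**

| Condition on the chains | Rate |
|---|---|
| $\Phi$ constant (the uniform case) | $n^{-(s-1)/s}$ |
| $\Phi(v)=v^{-\alpha}$ | $n^{-2(s-1)/(2s+N\alpha)}$ |
| Cost and $\int_\Omega t_{\rm mix}^a$ bounded, as in Corollary A.11 | $n^{-2(s-1)/(2s+N/a)}$ |
| $\Phi(v)=\exp(v^{-\alpha})$, $\alpha>0$ | $(\log n)^{-2(s-1)/(N\alpha)}$ |
| General $\Phi$ | $r_n^{2(s-1)}$ |

The first row is the classical rate for independent noise. In the other rows, the hardest models place a small slow region around the minimizer. The logarithmic rate shows how slow convergence can be even when almost every chain is ergodic.

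## 5. CONCLUSIONS

We showed that, given a smoothness bound and one of the conditions in (B2), an average cost can be minimized exactly with no rate of ergodicity common to all parameters. We also found the optimal rates as a function of the mixing profile.

The results have limits. We count simulated transitions, and not the work of computing the sets $D_j$. Our constants can grow exponentially with $N$, and we report no numerical experiments. When there are several minimizers, we prove convergence to their set and not to one of them. A recursive method with similar robustness and polynomial cost in $N$, aimed at local minimizers, would be of interest.

## APPENDIX: CONVERGENCE ANALYSIS

We first prove almost sure convergence. Upper bounds on the rate come next, followed by the minimax results. Finally, we examine the necessity of the assumptions.

### A.1 Convergence Analysis of RLM

A run at level $j$ and parameter $\theta$ is *accurate* if its output is within $\Lambda\beta_j^s$ of $J(\theta)$. A stencil is accurate if all its runs are. Level $j$ *succeeds* if it is carried out and more than half the stencils in every active cube are accurate.

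**LEMMA A.1.** *There is $c_0=c_0(N,s)$ such that, under (B1), success of level $j$ implies $|q_j-J|\le\delta_j$ and $\|\nabla q_j-\nabla J\|\le\delta_j/\beta_j$ on every active cube.*

PROOF. Fix an active cube with corner $z$. The data of an accurate stencil differ from the values of $T_z$ by at most $(1+N^{s/2})\Lambda\beta_j^s$.

In the variable $(\theta-z)/\beta_j$, the points (4) are a fixed set translated by $U/\ell$. The linear map from data to coefficients therefore has maximum-norm bound $c_1(N,s)$, uniformly in $U$. Interpolation reproduces $T_z$. So each coefficient from an accurate stencil is within $c_1(1+N^{s/2})\Lambda\beta_j^s$ of the corresponding coefficient of $T_z$. The medians satisfy the same bound, because accurate stencils form a strict majority.

On the unit cube, each of the $M$ monomials is bounded by $1$ and has gradient norm at most $\ell$. Together with (B1), this gives the claim with $c_0=M\ell c_1(1+N^{s/2})+N^{s/2}$. □

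**LEMMA A.2.** *If levels $1,\dots,j$ succeed, then $\Theta^*\subset D_j$, the output of the epoch lies in $D_j$, and*
$$J(\theta)-J^*\le4\delta_j,\qquad\|R(\theta)\|\le2\delta_j/\beta_j\qquad(\theta\in D_j).\tag{5}$$

PROOF. Assume inductively that $\Theta^*\subset D_{j-1}$, and take $\theta^*\in\Theta^*$. By Lemma A.1,
$$q_j(\theta^*)\le J^*+\delta_j\le\inf_{D_{j-1}}q_j+2\delta_j .$$
Since $R(\theta^*)=0$ and $\Gamma$ is nonexpansive, $\theta^*$ also passes the second test in Step 2. Thus $\Theta^*\subset D_j$.

For $\theta\in D_j$, we have $J(\theta)\le q_j(\theta)+\delta_j\le q_j(\theta^*)+3\delta_j\le J^*+4\delta_j$. The bound on $R$ follows from the second test and nonexpansiveness. All later sets are contained in $D_j$, and hence so is the output. □

**LEMMA A.3.** *Condition on the history at the start of level $j$, and suppose $L_j\ge2$. Let $S'$ be a set of states, and let $\pi$ be a measurable function such that a run of this level at $\theta$, started in $S'$, is inaccurate with probability at most $\pi(\theta)$. Put*
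$$p_j=\max_{Q\text{ active}}(\ell/\beta_j)^N\int_Q\pi(\theta)\,d\theta .$$
*Then the probability that all runs of the level start in $S'$ and the level fails is at most $A_j(4p_j)^{m_j/2}$.*

PROOF. Call a stencil spoiled if one of its runs starts in $S'$ and is inaccurate. Given the past and the shift $U$, the Markov property bounds the probability of this event by the sum of $\pi$ over the points (4). These points are uniformly distributed on disjoint subcubes of $Q$ of side $\beta_j/\ell$. So, given the past, a stencil is spoiled with probability at most $p_j$.

We may assume $p_j\le1$. By successive conditioning, any prescribed $\lceil m_j/2\rceil$ stencils are all spoiled with probability at most $p_j^{m_j/2}$. There are at most $2^{m_j}$ such collections in each of the $A_j$ cubes. □

The next lemma is the only place where the three cases of (B2) are distinguished.

**LEMMA A.4.** *Under (B2), there are sets $S_k$ of states with the following properties. Almost surely, for all large $k$, every run of epoch $k$ starts in $S_k$. For every $\epsilon>0$ and almost every $\theta$,*
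$$\pi_{k,\epsilon}(\theta):=\sup_{x\in S_k}\ \sup_{L\ge\max(2,\,2^{4k/5})}\mathbb P_{\theta,x}(|Y_L-J(\theta)|>\epsilon)\to0 .\tag{6}$$

PROOF. In case (a), take $S_k=\{x_0\}$.

In the other cases, the probability in (6) is at most
$$\|P_\theta^{t}(x,\cdot)-\nu_\theta\|_{TV}+\mathbb P_{\theta,\nu_\theta}(|Y_L-J(\theta)|>\epsilon),\qquad t=\lfloor L/2\rfloor.\tag{7}$$
If the first term tends to zero for each fixed $x$, then $\nu_\theta$ is the unique invariant law. The second term then tends to zero by the ergodic theorem. This settles case (b), with $S_k$ the whole state space.

In case (c), take $S_k=\{V\le2^{3k/4}\}$. Epoch $k$ ends before time $2^{k+1}$. By Markov's inequality, the process is outside $S_k$ at some time before then with probability $O(2^k2^{-3k/2})$. The Borel–Cantelli lemma gives the first assertion.

The drift inequality bounds the mean hitting time of $K$ from $x$ by $V(x)/\epsilon_0$. By the strong Markov property, the first term of (7) is therefore at most
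$$\frac{2V(x)}{\epsilon_0t}+\sup_{y\in K,\ u\ge t/2}\|P^u_\theta(y,\cdot)-\nu_\theta\|_{TV}.$$
This tends to zero for each fixed $x$. It also tends to zero uniformly over the range in (6), because $3/4<4/5$. □

We can now prove the convergence theorem.

**THEOREM A.5.** *Under (B1) and (B2), the RLM algorithm satisfies*
$$J(\hat\theta_n)\to J^*\quad\text{and}\quad\operatorname{dist}(\hat\theta_n,\Theta^*)\to0\qquad\text{with probability }1.$$
*In particular, if $J$ is twice continuously differentiable and (B2) holds, there is $\hat\Lambda$ such that this conclusion holds with $s=2$ for every $\Lambda\ge\hat\Lambda$.*

PROOF. Fix $j$. Since $A_j\le2^{jN}$, we have $L_j\ge2^{4k/5}$ whenever level $j$ is reached in a sufficiently late epoch $k$.

Apply Lemma A.3 with $S'=S_k$ and $\pi=\pi_{k,\epsilon}$, where $\epsilon=\Lambda\beta_j^s$. By (6) and dominated convergence, $\int_\Omega\pi_{k,\epsilon}\to0$. Hence $p_j\le1/16$ for all large $k$. The bound in Lemma A.3 is then at most $2^{jN}2^{-m_j}\le2^{jN}2^{-\sqrt{k/j}}$, which is summable in $k$.

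By Borel–Cantelli and Lemma A.4, almost surely level $j$ is reached and fails in only finitely many epochs. By Lemma A.2, success of the earlier levels ensures that level $j$ is reached when $k\ge j$. Induction now shows that, almost surely, for every $j$, levels $1,\dots,j$ succeed in all late epochs.

By (5), $\limsup_kJ(\theta(k))\le J^*+4\delta_j$ for every $j$. Continuity of $J$ and compactness of $C$ complete the proof. □

The following extension allows for overloaded systems.

**COROLLARY A.6.** *Suppose runs are restarted. Let $J:\Omega\to[0,\infty]$ be continuous, and twice continuously differentiable where it is finite. Suppose that $Y_L\to J(\theta)$ in probability for almost every $\theta$, infinite values included. Take $b>J^*$, and a smooth nondecreasing $\psi$ that is the identity on $[0,b]$ and constant on $[b+1,\infty]$. Then, for $s=2$ and all large $\Lambda$, RLM applied to the outputs $\psi(Y_L)$ satisfies the conclusion of Theorem A.5.*

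PROOF. The function $\psi\circ J$ is locally constant near points where $J=\infty$. It is therefore twice continuously differentiable on $\Omega$. It has the same minimizers on $C$ as $J$, and agrees with $J$ near them. Also $\psi(Y_L)\to\psi(J(\theta))$ in probability. The preceding proofs apply to these outputs without change. □

### A.2 Rate of Convergence

Unless stated otherwise, $c$ and $c_2$ denote positive constants that depend only on $N,s,\Lambda,\mu$. The value of $c$ may change between occurrences.

**LEMMA A.7.** *Assume (B1) and (B3), and consider an epoch of RLM or its tuned variant.*

(i) *If levels $1,\dots,j$ succeed, where $j\ge0$, then $\|\theta-\theta^*\|\le c\beta_j^{s-1}$ on $D_j$, and $A_{j+1}\le c$.*

(ii) *Let $j^*$ be at most the number of levels in the epoch. Suppose that, for every $j\le j^*$, success of the earlier levels implies $L_j\ge2$ and $p_j\le c\,2^{-(j^*-j)}$ in Lemma A.3 with $S'=S_0$. Then the output has mean squared error at most $c\,2^{-2(s-1)j^*}$.*

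PROOF. (i) If $j\ge1$ and $4\delta_j<\mu$, the first bound follows from (5) and (B3). For the boundedly many other $j$, it follows from $\operatorname{diam}C\le\sqrt N$. Since $s\ge2$, the set $D_j$ lies in a ball of radius $c\beta_j$. Such a ball meets a bounded number of cubes of side $\beta_{j+1}$.

(ii) We have $m_j\ge4s$. By Lemma A.3 and part (i), the first failure occurs at level $j\le j^*$ with probability at most $c\,2^{-2s(j^*-j)}$. (When $4p_j>1$, this holds trivially after enlarging $c$.) On that event the output lies in $D_{j-1}$, so its error is at most $c\beta_{j-1}^{s-1}$. The mean squared error is thus at most
$$c\,2^{-2(s-1)j^*}+c\sum_{j\le j^*}2^{-2s(j^*-j)}2^{-2(s-1)j}\le c\,2^{-2(s-1)j^*}\Big(1+\sum_{i\ge0}4^{-i}\Big).\qquad\square$$

**THEOREM A.8.** *Under (B1) and (B3), there is $c_2\ge1$ such that, for every model and every $n\ge2$, RLM satisfies*
$$E\|\hat\theta_n-\theta^*\|^2\le c\,\rho\Big(\frac{n}{c_2\log n}\Big)^{2(s-1)} .$$

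PROOF. Let $k$ be the last completed epoch, and put $L=n/(c_2\log n)$. We may assume $L\ge2$. If the levels before $j$ succeed, Lemma A.7(i) gives $L_j\ge\lfloor2^k/(ck)\rfloor$. For $c_2$ large enough, it follows that $L_j\ge L$ and $L\le2^k$.

Take any $r$ in the set in (1), and let $j^*=\lfloor\log_2(1/r)\rfloor$. Then $j^*\le k$. By Markov's inequality, Lemma A.3 applies with $\pi=1$ on a set of measure at most $r^N$, and $\pi=r^s/(\Lambda\beta_j^s)$ elsewhere. For $j\le j^*$, this gives
$$p_j\le\ell^N\big((r/\beta_j)^N+\Lambda^{-1}(r/\beta_j)^s\big)\le c\,2^{-(j^*-j)} .$$
Apply Lemma A.7(ii), use $2^{-j^*}\le2r$, and take the infimum over $r$. □

### A.3 Minimax Analysis

For the lower bounds we take $C=\Omega$, $\Lambda\ge2$ and $\mu\le3/4$. Competing algorithms may be randomized, observe the states, change the parameter at every step, and restart from $x_0$. They make $n$ transitions in all.

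Let $\theta_0$ be the center of $\Omega$. Let $\varphi(u)=u_1\zeta(u)$, where $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta(0)=1$, and $\zeta$ is supported in $\{\|u\|<1/2\}$. For $0<r\le1$ and $\kappa>0$, define
$$J_0(\theta)=1+\tfrac12\|\theta-\theta_0\|^2,\qquad\varphi_r(\theta)=\varphi\Big(\frac{\theta-\theta_0}r\Big),\qquad g_r=\kappa r^s\varphi_r .$$

Given $p\in(0,1]$, consider two models with states $(b,y)$, $b\in\{0,1\}$, cost $y$, and initial state $(0,0)$.

- In the *base model*, the next state is always $(0,J_0(\theta))$.
- In the *alternative model*, $b=1$ is permanent, and $b=0$ changes to $1$ with probability $w(\theta)=p\varphi_r(\theta)^2+1/(4n)$. The new cost is $J_0(\theta)+b'g_r(\theta)$, where $b'$ is the new value of $b$.

Both models are uniformly ergodic for every $\theta$. Their average costs are $J_0$ and $J_0+g_r$.

**LEMMA A.9.** *For each sufficiently small $\kappa$, depending only on $N$ and $s$, the following hold.*

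(i) *$J_0$ and $J_0+g_r$ satisfy (B1) and (B3), and their minimizers are at least $\frac45\kappa r^{s-1}$ apart.*

(ii) *The base model has $\tau=0$. The alternative has $\tau\le r^{2s}/p$ on a set of measure at most $r^N$, and $\tau=0$ elsewhere.*

(iii) *Let $\vartheta_1,\dots,\vartheta_n$ be the parameters used by an algorithm in the base model. If $p\sum_tE\varphi_r(\vartheta_t)^2\le1/4$, then its mean squared error is at least $\kappa^2r^{2(s-1)}/13$ in one of the two models.*

PROOF. (i) The function $J_0$ satisfies (B1) with constant $1$. By scaling, so does $g_r$ when $\kappa$ is small. We can also arrange $\kappa\le1/2$ and $\|\nabla^2g_r\|\le1/4$. For either cost, $\theta\mapsto\Gamma(\theta-\nabla J(\theta))$ is then a contraction with factor $1/4$. Hence
$$\tfrac34\|\theta-\theta^*\|\le\|R(\theta)\|\le\tfrac54\|\theta-\theta^*\| .$$
This gives (B3). For $J_0+g_r$ we have $\|R(\theta_0)\|=\kappa r^{s-1}$, which gives the separation.

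(ii) In the alternative model, $|Y_L-J(\theta)|\le|g_r(\theta)|$. The error is zero if $b=1$ after $\lfloor L/2\rfloor+1$ transitions. So, from any state and at any $\theta$ with $g_r(\theta)\neq0$,
$$L\,E(Y_L-J(\theta))^2\le g_r(\theta)^2Le^{-w(\theta)L/2}\le g_r(\theta)^2/w(\theta)\le r^{2s}/p .$$
The support of $g_r$ has measure at most $r^N$.

(iii) Couple the two experiments by using the same randomization in the algorithm. They coincide until $b$ first changes. Such a change occurs within $n$ steps with probability at most $\sum_tE\,w(\vartheta_t)\le1/2$. Let $\Delta$ be the distance between the minimizers. When the outputs coincide, the two squared errors sum to at least $\Delta^2/2$. One of the two risks is therefore at least $\Delta^2/8$, and (i) gives the claim. □

**THEOREM A.10.** *Let $\Phi$ be any profile. The constants in (a) and (b) do not depend on $\Phi$.*

(a) *For $n\ge\Phi(1)$, the tuned variant has mean squared error at most $c\,r_n^{2(s-1)}$ on $\mathcal M(\Phi)$. For $n\geq 2$ with $n/\log n\ge\Phi(1)$, RLM has mean squared error at most $c\,r_{n/\log n}^{2(s-1)}$ on $\mathcal M(\Phi)$.*

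*Suppose further that $C=\Omega$, $\Lambda\ge2$ and $\mu\le3/4$.*

(b) *For $n\ge\Phi(1)$, every algorithm has mean squared error at least $c\,r_n^{2(s-1)}$ on some model in $\mathcal M(\Phi)$.*

(c) *Let $\Phi_\alpha(v)=v^{-\alpha}$ and $0\le\alpha_0<\alpha_1$. There is $c'>0$ with the following property. For all large $n$ and every algorithm, there are $\alpha\in[\alpha_0,\alpha_1]$ and a model in $\mathcal M(\Phi_\alpha)$ on which*
$$E\|\hat\theta_n-\theta^*\|^2\ge c'\Big(\frac{\log n}n\Big)^{2(s-1)/(2s+N\alpha)} .$$

PROOF. (a) Since $r_t\ge t^{-1/(2s)}$, both bounds are trivial for bounded $n$. We may therefore take $n$ larger than a constant.

Consider the tuned variant. If the levels before $j$ succeed, Lemma A.7(i) gives $L_j\ge n2^{-(j^*-j)}/c\ge2$. Here we used $n2^{-j^*}\ge nr_n\ge n^{3/4}$. By (2) and (3), $\tau\le nr_n^{2s}$ outside a set of measure at most $r_n^N$. Chebyshev's inequality gives
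$$p_j\le\ell^N\Big((r_n/\beta_j)^N+\frac{n}{\Lambda^2L_j}(r_n/\beta_j)^{2s}\Big)\le c\,2^{-(j^*-j)} .$$
Lemma A.7(ii) proves the first claim.

For RLM, put $r=r_{n/\log n}$ and $L=n/(c_2\log n)$. Outside a set of measure at most $r^N$, we have $e_L\le\sqrt{\tau/L}\le\sqrt{c_2}\,r^s$. Also $c_2r\ge1/L$. Hence $\rho(L)\le c_2r$, and Theorem A.8 applies.

(b) Take $r=r_n$ and $p=1/n$. In the alternative model, $\tau$ vanishes outside a set of measure at most $r^N$, and $\tau\le nr^{2s}=\Phi(r^N)$ on that set. Since $\Phi$ is nonincreasing, (2) holds. As $\varphi^2\le1/4$, Lemma A.9(iii) applies.

(c) Take $p=\gamma\log n/n$, with $\gamma\in(0,1]$ chosen below. Let $\mathcal D$ be the set of powers of $2$ in
$$\big[p^{1/(2s+N\alpha_0)},\ p^{1/(2s+N\alpha_1)}\big].$$
For large $n$ it has at least $c_3\log n$ elements, where $c_3>0$ depends only on $N,s,\alpha_0,\alpha_1$.

We have $|\varphi_r(\theta)|\le\|\theta-\theta_0\|/r$, and $\varphi_r(\theta)=0$ unless $r>2\|\theta-\theta_0\|$. Summing a geometric series gives $\sum_{r\in\mathcal D}\varphi_r(\theta)^2\le1/3$ for every $\theta$. The base model does not depend on $r$. Hence some $r\in\mathcal D$ satisfies
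$$p\sum_{t=1}^nE\varphi_r(\vartheta_t)^2\le\frac{pn}{3c_3\log n}=\frac\gamma{3c_3}\le\frac14,$$
provided $\gamma$ is small enough.

For this $r$, define $\alpha\in[\alpha_0,\alpha_1]$ by $r^{2s+N\alpha}=p$. Then $r^{2s}/p=\Phi_\alpha(r^N)$, so both models belong to $\mathcal M(\Phi_\alpha)$. Lemma A.9(iii) completes the proof. □

The same exponent holds when the restriction is placed on the usual mixing time. Let $t_{\rm mix}(\theta)$ be the least $t\ge1$ with $\sup_x\|P^t_\theta(x,\cdot)-\nu_\theta\|_{TV}\le1/4$.

**COROLLARY A.11.** *Let $C=\Omega$, $\Lambda\ge2$, $\mu\le3/4$, $a>0$ and $A\ge2\cdot3^a$. Over all models satisfying (B1), (B3), $0\le h\le N+2$ and $\int_\Omega t_{\rm mix}^a\le A$, the minimax mean squared error is of order $n^{-2(s-1)/(2s+N/a)}$. The upper bound needs no restarts, and the lower bound holds already for two-state chains.*

PROOF. Put $H=N+2$. The standard submultiplicativity of total variation distance gives $|P_\theta^th-J(\theta)|\le H2^{-\lfloor t/t_{\rm mix}\rfloor}$. Expanding the square in the definition of $\tau$ then gives $\tau\le8H^2t_{\rm mix}$. By Markov's inequality, (2) holds with $\Phi(v)=8H^2(A/v)^{1/a}$. The upper bound follows from Theorem A.10(a).

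For the lower bound, let $r^{2s+N/a}=1/n$. Put $t(\theta)=r^{-N/a}$ on the support of $g_r$, and $t(\theta)=1$ elsewhere. Take states $\{0,1\}$ and $h(x)=Hx$. With probability $1/t(\theta)$, redraw the state from the Bernoulli law with mean $J(\theta)/H$; otherwise leave it unchanged. Do this for $J=J_0$ and for $J=J_0+g_r$.

In both models $t_{\rm mix}\le3t$, so $\int t_{\rm mix}^a\le2\cdot3^a$. The means $J/H$ are bounded away from $0$ and $1$. From either state, the Kullback–Leibler divergence between the two transition laws is therefore at most $c\,g_r(\theta)^2/t(\theta)\le c\kappa^2/n$.

By the chain rule and Pinsker's inequality, for small $\kappa$ the two experiments are within $1/2$ in total variation. The last step in the proof of Lemma A.9(iii) now applies. □

### A.4 Necessity of the Assumptions

Here $C=\Omega$. Algorithms may be randomized, and they observe only the costs.

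**THEOREM A.12.**

(a) *Let $N\ge2$. For every algorithm, with or without restarts, there is a model on which the distance from $\hat\theta_n$ to the stationary points does not tend to zero in probability. This model has a compact state space and an infinitely differentiable $J$, and it is uniformly ergodic for every $\theta$.*

(b) *Fix $s$ and $\Lambda>0$. For every algorithm that never restarts, there is a model on which $\operatorname{dist}(\hat\theta_n,\Theta^*)$ does not tend to zero in probability. This model satisfies (B1) and is ergodic for every $\theta$.*

PROOF. (a) We first describe a class of models. Let $f_1,f_2,\dots$ be uniformly bounded nonnegative Borel functions on $\Omega$. Suppose that for every $\theta$ there is a finite $t_0(\theta)$ with $f_t(\theta)=J(\theta)$ for all $t\ge t_0(\theta)$.

Let the cost be $f_t(\theta)$ at the $t$th step since the last restart or parameter change. To realize this, take the state to be $(1/t,\theta,\text{cost})$, and replace $t$ by $\infty$ once it exceeds $t_0(\theta)$. The initial state is one extra point. The state space is compact. Under a constant $\theta$, the chain reaches $(0,\theta,J(\theta))$ within $t_0(\theta)+1$ steps from any state. The first $n$ observations of any algorithm depend only on $f_1,\dots,f_n$.

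Next, let $F_0(\theta)=1+\|\theta-\theta_0\|^2$. For $i\ge1$, put
$$z_i=\theta_0+\tfrac14(\cos2^{-i},\sin2^{-i},0,\dots,0),\qquad\omega_i=4^{-i-1},$$
and let $W_i$ be the open $\omega_i$-neighborhood of the segment $[\theta_0,z_i]$.

Each $\theta\ne\theta_0$ lies in only finitely many $W_i$. Indeed, otherwise it would lie on the limiting segment. Its distance from the $i$th segment would then be at least $\|\theta-\theta_0\|\sin2^{-i}$, which eventually exceeds $\omega_i$.

Choose a smooth cutoff with values in $[0,1]$, supported in $W_i$ and equal to $1$ on the segment. Let $\Psi_i$ be the time-one flow of this cutoff times the vector $\theta_0-z_i$. Then $\Psi_i$ is a diffeomorphism that fixes every point outside $W_i$. It satisfies $\Psi_i(z_i)=\theta_0$ and $0<\|\Psi_i(\theta_0)-\theta_0\|<\omega_i$.

Choose a smooth $\chi_i$ with positive derivative such that
$$\chi_i(u)=u\ \ (u\ge\omega_i^2),\qquad\chi_i(\|\Psi_i(\theta_0)-\theta_0\|^2)=0,\qquad\chi_i(0)\ge-1 .$$
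Set $F_i(\theta)=1+\chi_i(\|\Psi_i(\theta)-\theta_0\|^2)$. This function is smooth and nonnegative, and its only stationary point is $z_i$. It equals $F_0$ outside $W_i$ and at $\theta_0$. Hence, for every $\theta$, $F_i(\theta)=F_0(\theta)$ for all large $i$.

Suppose an algorithm succeeds on all models of the above class with smooth $J$. Set $n_0=0$, and suppose $f_t$ has been defined for $t\le n_{i-1}$. Temporarily set $f_t=F_i$ for all $t>n_{i-1}$. The resulting model has average cost $F_i$. So there is $n_i>n_{i-1}$ such that $\|\hat\theta_{n_i}-z_i\|<1/8$ with probability at least $1/2$. Keep $f_t=F_i$ for $n_{i-1}<t\le n_i$, and continue.

The final model is in the class and has average cost $F_0$, whose only stationary point is $\theta_0$. Up to time $n_i$, it produces the same observations as the $i$th temporary model. Thus $\|\hat\theta_{n_i}-\theta_0\|>1/8$ with probability at least $1/2$ for every $i$. This is a contradiction.

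(b) Choose three disjoint closed balls $O_1,O_2,O_3\subset\Omega$. Choose nonnegative $G_1,G_2,G_3$ satisfying (B1), where $G_i=1$ outside $O_i$ and $G_i$ is minimized only at the center of $O_i$.

Run the algorithm on a reference system whose costs all equal $1$. A *hold* is a maximal time interval on which the parameter is constant. Let $H_u$ be the length of the $u$th hold, with $H_u=0$ if there is none. Choose integers $t_u$ with $\mathbb P(t_u<H_u<\infty)\le2^{-u-3}$. With probability at least $7/8$, no finite hold outlasts its $t_u$.

The state of model $i$ records the current parameter, the index $u$ of the current hold, its duration, and the cost. The cost is $1$ until some hold outlasts its $t_u$. At that moment the counters are erased, and the cost is $G_i(\theta)$ from then on, where $\theta$ is the current parameter. Under a constant parameter, this chain reaches the same absorbing state from every initial state. It is thus ergodic with average cost $G_i$.

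Use the same randomization in all four systems. Let $E_i$ be the event that model $i$ always produces the same observations as the reference system. If no finite hold outlasts its $t_u$, then $E_i$ can fail only through an infinite hold at a parameter in $O_i$. This happens for at most one $i$. Therefore $\sum_i\mathbb P(E_i)\ge7/4$.

For each $n$, the events $\{\hat\theta_n\in O_i\}$ in the reference system are disjoint. Hence
$$\sum_{i=1}^3\mathbb P(E_i\cap\{\hat\theta_n\notin O_i\})\ge3/4 .$$
So for some $i$ and infinitely many $n$, the output in model $i$ lies outside $O_i$ with probability at least $1/4$. □

The models in part (a) have compact state spaces, so the Liapunov condition holds trivially, but their kernels need not be continuous in $\theta$. At this level of generality, no fixed rule for decreasing the spread parameter of a smoothed functional algorithm gives exact convergence on every model. Theorem A.5 shows that an upper bound on the smoothness constant is enough to restore it.
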